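# ON THE LIMIT DISTRIBUTIONS OF THE PAST–FUTURE CANONICAL CORRELATION COEFFICIENTS OF A WHITE NOISE OF ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimated canonical correlation coefficients between $L$ past and $L$ future values of an $M$-dimensional white noise, computed from $N$ samples, when $ML/N\to c\in(0,1)$ and $M\to m\in\{1,2,\dots,\infty\}$. The noise is a martingale difference sequence with constant conditional covariance and non-random conditional pseudo-covariance. We assume either that $L\to\infty$ and a Lindeberg condition holds, or that quadratic forms of the noise concentrate. The distribution of the squared coefficients is shown to converge in probability to a law that depends only on $(c,m)$. For $m=\infty$ it is Wachter's law, whatever the growth of $L$. For finite $m$ we obtain a family of laws that charge every interval $(1-\epsilon,1)$. Hence, for $c\ne1/2$, Wachter's law is the limit if and only if $M\to\infty$.

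***Index Terms*—** Canonical correlation analysis, block Hankel random matrices, universality, Wachter distribution

## 1. INTRODUCTION

The canonical correlation coefficients of two subspaces are the cosines of their principal angles [3]. Applied to the past and the future of a time series $(y_t)$, they measure its predictability [4] and underlie subspace identification methods [5]. They are estimated by the coefficients between the row spaces of the $ML\times N$ block Hankel matrices

$$Y_p=(y_{t+l})_{0\le l<L,\ 1\le t\le N},\qquad Y_f=(y_{t+l})_{L\le l<2L,\ 1\le t\le N}.$$

Tieplova, Loubaton and Pastur [1] considered a complex Gaussian white noise, with $L$ fixed and $ML/N\to c<1$. They showed that the distribution of the squared estimates converges almost surely to Wachter's law

$$d\mu_c(\lambda)=\frac{\sqrt{\lambda(4c(1-c)-\lambda)}}{2\pi c\,\lambda(1-\lambda)}\,\mathbf 1_{[0,4c(1-c)]}\,d\lambda+\max\Big(2-\frac1c,0\Big)\delta_1,\tag{1}$$

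and they listed the case $L\to\infty$ as an open question.

In this paper we find the limit for every way of splitting the product $ML$, down to a scalar series whose number of lags is proportional to $N$. Two new phenomena appear. First, when $L\to\infty$, the components of $y_t$ may be arbitrarily dependent, provided that its normalized length satisfies a Lindeberg condition. Second, when $M$ stays fixed, a universal limit still exists, but for $c\neq1/2$ it is not (1). The main difficulty is that the coefficients involve $(Y_pY_p^*)^{-1}$ and $(Y_fY_f^*)^{-1}$. The proof in [1] relies on a spectral gap at $0$ for these Gram matrices, which is not available in our setting.

We close this section with the related literature. For two independent matrices with i.i.d. entries, (1) is due to Wachter [6], and to Yang and Pan [7] in the non-Gaussian case. The closest work after [1] is [2], which locates the largest coefficients, again for Gaussian noise and fixed $L$. Related results for cointegration tests are surveyed in [8]. The Gram matrix $Y_pY_p^*/N$ alone follows the Marchenko–Pastur law when $M\to\infty$ [9, 10]. Toeplitz and Hankel matrices have limit laws whose moments are volumes of polytopes [11, 12], and block versions are treated in [13]. We know of no earlier limit law for the canonical correlation coefficients when $M$ is fixed and $L$ is proportional to $N$.

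We borrow the moment calculus of [11, 12], the linearization idea of [14], and the Lindeberg method as used in [15, 16]. Condition (A3) below comes from [17, 18]. The use of a determinant bound to exclude an atom at $0$ goes back to Lück [19].

## 2. THE MAIN RESULTS

Put $d=ML$ and $T=N+2L-1$. The integers $M,L$ and the law of $y_1,\dots,y_T$ may depend on $N$, and we always assume that $d/N\to c\in(0,1)$. Let $R$ be positive definite and let $x_t=R^{-1/2}y_t$. Replacing $y$ by $x$ does not change the row spaces.

Let $\Lambda_p=\{0,\dots,L-1\}$ and $\Lambda_f=\{L,\dots,2L-1\}$. For $i=p,f$, define
$$W_i=N^{-1/2}(x_{t+l})_{l\in\Lambda_i,\,1\le t\le N},\qquad G_i=W_iW_i^*,\qquad H_i=W_i^*W_i,$$
and let $P_i$ be the orthogonal projection on the range of $W_i^*$. The squared coefficients $\lambda_1,\dots,\lambda_d$ are the $d$ largest eigenvalues of $P_pP_fP_p$. We study $\hat\mu=\frac1d\sum_k\delta_{\lambda_k}$ under the following assumptions.

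**(A1)** The sequence is adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[x_t|\mathcal F_{t-1}]=0$, $\mathbb E[x_tx_t^*|\mathcal F_{t-1}]=I$, and $\mathbb E[x_tx_t^{\mathsf T}|\mathcal F_{t-1}]$ non-random.

**(A2)** $L\to\infty$ and, for each $\epsilon>0$, $\ \frac1{MN}\sum_t\mathbb E\big[\|x_t\|^2\mathbf 1_{\|x_t\|^2>\epsilon N}\big]\to0$.

**(A3)** $\frac1N\sum_t\delta_t\to0$, where $\delta_t=\frac1M\sup_A\mathbb E|x_t^*Ax_t-\operatorname{Tr}A|$ and $A$ ranges over the $\mathcal F_{t-1}$-measurable matrices with $\|A\|\le1$.

**Theorem 1.** *For each $c\in(0,1)$ and $m\in\{1,2,\dots,\infty\}$, there is a probability measure $\mu_{c,m}$ on $[0,1]$ with the following property. If $M\to m$, and if (A1) and one of (A2), (A3) hold, then $\hat\mu\to\mu_{c,m}$ weakly in probability. Moreover, $\mu_{c,\infty}=\mu_c$.*

*The convergence is almost sure if, in addition, $x_1,\dots,x_T$ are independent for each $N$ and*
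$$\epsilon_\kappa:=\limsup_N\frac1{MN}\sum_t\|x_t\|^2\mathbf 1_{\|x_t\|^2>\kappa M}\longrightarrow0\quad\text{a.s. as }\kappa\to\infty.\tag{2}$$

The measure $\mu_{c,m}$ is characterized by formulas (10) and (13) below.

**Theorem 2.** *If $m$ is finite, then for every $c\in(0,1)$,*
$$\mu_{c,m}(\{1\})=\max(2-1/c,0),\qquad \mu_{c,m}\big((1-\epsilon,1)\big)>0\quad\text{for all }\epsilon\in(0,1).$$
*Furthermore, $\mu_{c,m}\to\mu_c$ weakly as $m\to\infty$.*

The measure $\mu_c$ gives no mass to $(4c(1-c),1)$. Passing to subsequences along which $M$ is constant, we obtain the following.

**Corollary 1.** *Let $c\ne1/2$, and assume (A1) and one of (A2), (A3). Then $\hat\mu\to\mu_c$ in probability if and only if $M\to\infty$.*

We comment on the assumptions. When $L\to\infty$, (A2) holds as soon as $\|x_t\|^2/M$ is uniformly integrable. Suppose next that the entries of the $x_t$ are i.i.d. with a fixed real or complex law, centered and of unit variance. Then (A2) holds if $m<\infty$. If $m=\infty$, (A3) holds: the off-diagonal part of $x_t^*Ax_t$ has variance at most $2M$, and the centered diagonal part is $o(M)$ in $L^1$ by truncation. Finite variance is thus enough in every regime.

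For independent $x_t$, condition (2) follows from the Borel–Cantelli lemma when $\mathbb E\|x_t\|^8/M^4$ is bounded. In particular, Theorem 1 contains the theorem of [1].

For bounded $L$, uniform integrability cannot replace (A3). Let $x_t$ be a standard Gaussian vector multiplied by $\beta_t/\sqrt\delta$, where the $\beta_t$ are independent Bernoulli variables of mean $\delta<\sqrt c$. If $L=1$, the rank of $W_fW_p^*$ is at most $\sum_t\beta_t\beta_{t+1}\sim\delta^2N$, so a positive fraction of the $\lambda_k$ vanish. If $L\to\infty$, Theorem 1 applies to this same noise.

## 3. PROOFS

### 3.1. Background.

The letter $C$ denotes constants independent of $N$, and $\|\cdot\|_F$ is the Frobenius norm. Besides Wick's formula and the Gaussian Poincaré inequality, we use three known facts.

*Wachter's theorem* [6] (see also [1]). In the *independent model*, where $W_p$ and $W_f$ are independent with i.i.d. $\mathcal N_c(0,1/N)$ entries, $\mathbb E\hat\mu\to\mu_c$.

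*A concentration inequality* [20, Theorem 6.7]. Let $f$ be a function of independent variables, and let $f_t$ be its infimum over the $t$-th variable. If $\sum_t(f-f_t)^2\le v$, then $\mathbb P(f-\mathbb Ef>\epsilon)\le e^{-\epsilon^2/2v}$.

*Gaussian shifts.* If $x$ is a standard complex Gaussian vector, $h$ is deterministic and $X\ge0$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives
$$\mathbb EX(x+h)\le e^{\|h\|^2}\big(\mathbb EX(x)^2\big)^{1/2}.\tag{3}$$

### 3.2. The main steps of the proof of Theorem 1.

**First step: a matrix that is affine in the data.** For $r\in(0,1)$, set
$$B=\begin{pmatrix}W_p&0\\0&W_f\end{pmatrix},\qquad\Theta_r=\begin{pmatrix}r&1\\1&r\end{pmatrix}\otimes I_N,\qquad\Omega_r=\begin{pmatrix}0&B\\B^*&-\Theta_r^{-1}\end{pmatrix}.$$
Let $\hat\nu_r$ be the eigenvalue counting measure of $\Omega_r$, divided by $N$.

The block $-\Theta_r^{-1}$ has $N$ negative eigenvalues, and its Schur complement is $B\Theta_rB^*$. The latter is the pull-back, by a surjective map, of the form $r\|u\|^2+r\|v\|^2+2\operatorname{Re}u^*v$ on the product of the ranges of $P_p$ and $P_f$. The negative eigenvalues of this form are the numbers $r-\sqrt{\lambda_k}$ with $\lambda_k>r^2$. By additivity of inertia, whatever the ranks of $W_p$ and $W_f$,
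$$\hat\nu_r\big((-\infty,0)\big)=1+\tfrac dN\,\hat\mu\big((r^2,1]\big).\tag{4}$$
The Schur complement also gives
$$|\det\Omega_r|=(1-r^2)^{-N}\det G_p\,\det G_f\prod_k|r^2-\lambda_k|.\tag{5}$$

Fix $z$ with $\operatorname{Im}z>0$, and put $g(x)=\frac1N\operatorname{Tr}(\Omega_r-z)^{-1}$. Adding $h\in\mathbb C^M$ to $x_t$ adds $UV^*+VU^*$ to $\Omega_r$. Here $U$ has at most $2L$ columns, of the form $e_l\otimes h/\sqrt N$, and the columns of $V$ are distinct coordinate vectors. This perturbation has rank at most $4L$ and norm at most $\|h\|/\sqrt N$. Since $L/N\le1/M$, the resolvent identity gives
$$|g(x)-g(x')|\le\frac{C\|x-x'\|}{\sqrt{MN}},\tag{6}$$
where $\|x\|^2=\sum_t\|x_t\|^2$. It also bounds the derivatives in the direction $h$ of one variable $x_t$:
$$|\partial_h^kg|\le\frac CM\Big(\frac{\|h\|}{\sqrt N}\Big)^k,\qquad k=1,2,3.\tag{7}$$

**Second step: Gaussian noise.**

**Lemma 1.** *There is a measure $\nu_r$ of mass $2+2c$, depending only on $(c,m,r)$, such that $\mathbb E\hat\nu_r\to\nu_r$ weakly whenever the $x_t$ are independent Gaussian vectors satisfying (A1). If $m=\infty$, the same limit holds in the independent model.*

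*Proof.* For $q\geq1$, $\operatorname{Tr}\Omega_r^q$ is a fixed linear combination of $N$ and of traces of words in $H_p,H_f$ of length at most $q/2$. With $t_{k+1}=t_1$,
$$\frac1N\operatorname{Tr}H_{i_1}\cdots H_{i_k}=\frac1{N^{k+1}}\sum_{1\le t_s\le N}\ \sum_{l_s\in\Lambda_{i_s}}\ \prod_{s=1}^kx_{t_s+l_s}^*x_{t_{s+1}+l_s}.\tag{8}$$
View the $2k$ factors as the edges of a polygon, alternately conjugated and non-conjugated. Its vertices alternately carry a column index $t_s$ and a row index, made of $l_s$ and a component. A Wick pairing imposes an equation $t+l=t'+l'$ on each pair of edges. Gluing the paired edges, with vertex types respected, produces a connected graph with $k$ edges, $v$ row vertices and $w$ column vertices. Hence $v+w\le k+1$.

The sum over components is a product of $v$ traces of contractions, so its modulus is at most $M^v$. Each column vertex corresponds to a cycle of equations. Given the $l_s$, one index $t$ determines all the others in its cycle, and closing the cycle gives a linear equation on the $l_s$. The variable $l_s$ enters these equations only through the cycles of $t_s$ and $t_{s+1}$, each time with coefficient $\pm1$. The links $s$ connect all the cycles. Removing the leaves of a spanning tree one at a time shows that $w-1$ of the $l_s$ are determined by the others. The pairing therefore contributes at most
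$$N^{-k-1}M^vN^wL^{k-w+1}=(d/N)^{k-w+1}M^{v+w-k-1}\tag{9}$$
to the expectation of (8).

Let $m=\infty$. By (9), only the pairings whose graph is a tree survive. A leaf corresponds to two adjacent paired edges, exactly one of which is conjugated. They share $t$ or $l$, so their equation forces them to share both. Deleting them and repeating, we find $t=t'$ and $l=l'$ in every pair. Such a pairing thus contributes exactly as in the independent model, namely $(d/N)^v$ or $0$. In that model too, the other pairings are negligible.

Let $m<\infty$. A linear relation between the $k$ equations assigns weights to the edges. These weights are opposite on paired edges and, since each variable must cancel, on adjacent edges. The system therefore has rank $k-1$ if every pair contains exactly one conjugated factor, and rank $k$ otherwise. In the second case, the contribution is $O(1/N)$. In the first case, the pairing is a permutation $\sigma$, with equations $t_{s+1}+l_s=t_{\sigma(s)}+l_{\sigma(s)}$. Their solutions are the lattice points of a rational subspace of dimension $k+1$, lying in a box whose sides divided by $N$ converge. No coordinate vanishes identically on this subspace, so the faces of the box have measure zero in it. The number of solutions divided by $N^{k+1}$ thus converges to a volume $V_\sigma$, which depends only on $\sigma$, $c/m$ and the word. With $\operatorname{cyc}(\sigma)$ the number of cycles,
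$$\mathbb E\frac1N\operatorname{Tr}H_{i_1}\cdots H_{i_k}\longrightarrow\sum_{\sigma\in\mathfrak S_k}m^{\operatorname{cyc}(\sigma)}V_\sigma.\tag{10}$$

In both cases, (9) bounds the limit by $k!$. The limiting moment of order $2q$ of $\mathbb E\hat\nu_r$ is then at most $C_r^qq!$, and Carleman's criterion concludes the proof. ∎

**Third step: general noise.**

**Lemma 2.** *Under the assumptions of Theorem 1, $\hat\nu_r\to\nu_r$ weakly in probability. Under its additional assumptions, the convergence is almost sure.*

*Proof.* Let $s=\int(\lambda-z)^{-1}d\nu_r$. It suffices to prove that $g(x)\to s$ for each $z$. Let $\tilde x_t$ be independent centered Gaussian vectors, independent of $\mathcal F_T$, with the same second moments as $x_t$. Lemma 1, (6) and the Poincaré inequality give $\mathbb E|g(\tilde x)-s|^2\to0$.

We compare successively the sequences $(x_1,\dots,x_{t-1},h,\tilde x_{t+1},\dots,\tilde x_T)$ for $h=x_t$ and $h=\tilde x_t$. By passing to subsequences, we may assume that $L\to\infty$ or that $L$ is constant. In the first case (A3) implies (A2), because $\|x_t\|^2\le2\big|\|x_t\|^2-M\big|$ when $\|x_t\|^2>2M$.

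Assume that $L\to\infty$. The function $\phi=|g-s|^2$ also satisfies (7). Expand it to second order at $h=0$. By (A1), the Taylor polynomial has the same expectation for both choices of $h$. The remainder is at most $C\frac{\|h\|^2}{MN}\min(1,\|h\|/\sqrt N)$. Hence
$$|\mathbb E\phi(x)-\mathbb E\phi(\tilde x)|\le\frac C{MN}\sum_t\mathbb E\Big[\|x_t\|^2\min\Big(1,\frac{\|x_t\|}{\sqrt N}\Big)\Big]+C\sqrt{\frac MN},$$
which tends to $0$ by (A2).

Assume that $L$ is constant, so that (A3) holds. Let $Q_h$ be the resolvent of the intermediate matrix, and put $\mathcal U=(U,V)$ and $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. Woodbury's formula gives
$$\operatorname{Tr}(Q_h-Q_0)=-\operatorname{Tr}\big[(J+\mathcal U^*Q_0\,\mathcal U)^{-1}\mathcal U^*Q_0^2\,\mathcal U\big],\qquad(J+\mathcal U^*Q_0\,\mathcal U)^{-1}=J-J\mathcal U^*Q_h\,\mathcal UJ.$$
The trace is always bounded by $C$, since the rank is bounded. The inverse is bounded by $C_\kappa$ when $\|h\|^2\le\kappa N$, an event of probability at least $1-1/\kappa$.

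The entries of $\mathcal U^*Q_0^k\,\mathcal U$, $k=1,2$, are of three kinds. Some do not depend on $h$. Some are linear forms in $h$ or $\bar h$, with second moment $O(1/N)$. The others are $h^*Ah/N$, where $A$ is a block of $Q_0^k$. For both choices of $h$, these are within $C(\delta_t+N^{-1/2})$ of $\operatorname{Tr}A/N$ in $L^1$, as we see by conditioning on $\tilde x_{t+1},\dots,\tilde x_T$. Therefore
$$\mathbb E|\operatorname{Tr}Q_{x_t}-\operatorname{Tr}Q_{\tilde x_t}|\le C/\kappa+C_\kappa(\delta_t+N^{-1/2}).$$
Summing over $t$, dividing by $N$, and letting $N$ and then $\kappa$ tend to infinity, we get $\mathbb E|g(x)-g(\tilde x)|\to0$.

For almost sure convergence, let $\kappa\ge1$ and $x_t^\kappa=x_t\mathbf 1_{\|x_t\|^2\le\kappa M}$. Let $f$ be one of $\pm\operatorname{Re}g$, $\pm\operatorname{Im}g$, restricted to the product of the balls of radius $\sqrt{\kappa M}$. By (7),
$$f-f_t\le2\sqrt{\kappa M}\,\|\nabla_tf\|+C\kappa/N,$$
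so (6) gives $\sum_t(f-f_t)^2\le C\kappa^2/N$. The concentration inequality yields $g(x^\kappa)-\mathbb Eg(x^\kappa)\to0$ almost surely. By (6) again,
$$\limsup_N|g(x)-\mathbb Eg(x^\kappa)|\le C\sqrt{\epsilon_\kappa}\quad\text{a.s.}$$
Every subsequence has a further subsequence along which $g(x)\to s$ almost surely. The deterministic number $\limsup_N|s-\mathbb Eg(x^\kappa)|$ is thus also at most $C\sqrt{\epsilon_\kappa}$ almost surely. Condition (2) concludes the proof. ∎

**Fourth step: no atom at zero.** To pass to the limit in (4), we need $\nu_r(\{0\})=0$. By Lemma 1, this can be checked on a single convenient model.

We call *reference model* the case where $M=m<\infty$ and the $x_t$ are i.i.d. $\mathcal N_c(0,I)$. Define the unit vectors
$$b_\omega=N^{-1/2}(e^{-\mathrm i\omega t})_{1\le t\le N},\qquad a_{j,\omega}=L^{-1/2}(e^{\mathrm i\omega l}e_j)_{l\in\Lambda_i}.$$
The modulation $x_t\mapsto e^{\mathrm i\omega t}x_t$ preserves the law of the noise. It multiplies $W_i$ on both sides by diagonal unitary matrices, the right one being the same for $i=p,f$. Together with the symmetry between components, this shows that the law of $(W_i,a_{j,\omega},b_\omega)$, up to unitary equivalence, does not depend on $(j,\omega)$. The vectors $b_{2\pi k/N}$ form an orthonormal basis. Hence, if $\Phi$ is a bounded function of $H_i$ or of $P_p+P_f$,
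$$\mathbb E\,b_\omega^*\Phi b_\omega=\tfrac1N\mathbb E\operatorname{Tr}\Phi.\tag{11}$$

**Lemma 3.** *In the reference model, for $N$ large:*

*(i) $\mathbb E\log\det G_i\ge-CN$;*

*(ii) $\mathbb E\log\|(I-P_i)b_\omega\|^2\ge-C$;*

*(iii) the product of the $d'=\min(2d,N)$ largest eigenvalues of $H_p+H_f$ has expected logarithm at least $-CN$.*

*Proof.* Write $x_{j,t}=T^{-1/2}\sum_{k=1}^T\xi_{j,k}e^{2\pi\mathrm ikt/T}$, with $\xi_{j,k}$ i.i.d. $\mathcal N_c(0,1)$. Each $\xi_{j,k}$ enters the stacked matrix $\binom{W_p}{W_f}$ through a matrix of rank one. Let $\Delta(\xi)$ be the determinant of a submatrix, possibly completed by deterministic rows. Then $\Delta$ is affine in each $\xi_{j,k}$.

For one such variable, Jensen's formula gives, for every $|\zeta|\le1$,
$$\mathbb E\log|\alpha\xi+\beta|=\mathbb E\log\max(|\alpha\xi|,|\beta|)\ge\log|\alpha\zeta+\beta|-C.$$
Applying this to each variable in turn,
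$$\mathbb E\log|\Delta(\xi)|\ge\log|\Delta(\zeta)|-CmT\qquad\text{whenever all }|\zeta_{j,k}|\le1.\tag{12}$$
In particular, we may evaluate $\Delta$ at any signal whose components are either zero or single impulses of height $\sqrt T$.

Complete $W_p$ with the $N-d$ rows $b_\omega^*$, $\omega=2\pi k/(N-d)$, $1\le k\le N-d$. Place the impulse of component $j$ at time $jL$. Then $W_p$ is $\sqrt{T/N}$ times a permutation matrix followed by $N-d$ zero columns. On those columns, the added rows form $\sqrt{1-d/N}$ times a unitary matrix. So (12) gives $\mathbb E\log|\Delta|^2\ge-CN$. By Hadamard's inequality,
$$|\Delta|^2\le\det G_p\prod_\omega\|(I-P_p)b_\omega\|^2.$$
The factors of the product are at most $1$, which proves (i). They are identically distributed, and $\mathbb E\log\det G_p\le d\log(\mathbb E\operatorname{Tr}G_p/d)=0$, which proves (ii). The matrix $W_f$ has the same law as $W_p$.

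For (iii), place the impulse of component $j$ at time $2jL\le T$ if $2(j-1)L<N$, and set the other components to zero. The stacked matrix then contains $\sqrt{T/N}$ times a $d'\times d'$ permutation matrix. Apply (12) to this minor and use the Cauchy–Binet formula. ∎

Bound (i) also holds in the independent model, where $\det G_i$ is a product of variables $\mathrm{Gamma}(N-j)/N$, $0\le j<d$. We use the reference model if $m<\infty$ and the independent model if $m=\infty$.

Fix $r_0<1$. We have $\int_0^{r_0}\log|r^2-\lambda|\,dr\ge-3$ for $\lambda\in[0,1]$, and $\mathbb E\operatorname{Tr}\Omega_r^2\le CN$ for $r\le r_0$. Thus (5) and (i) imply
$$\int_0^{r_0}\mathbb E\int\log^+\frac1{|\lambda|}\,d\hat\nu_r(\lambda)\,dr\le C.$$
By the portmanteau theorem and Fatou's lemma, $\int_0^{r_0}\nu_r((-\epsilon,\epsilon))\,dr\le C/\log(1/\epsilon)$. Hence $\nu_r(\{0\})=0$ for almost every $r\in(0,1)$.

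For these $r$, Lemma 2 and (4) show that $\hat\mu((r^2,1])$ converges. The limit is monotone in $r$, so it defines a probability measure on $[0,1]$ by
$$\mu_{c,m}\big((r^2,1]\big)=\frac{\nu_r((-\infty,0))-1}{c}\qquad\text{for a.e. }r.\tag{13}$$
Convergence at a countable dense set of $r$ gives weak convergence. For $m=\infty$, applying (4) in the independent model identifies the limit as $\mu_c$. This proves Theorem 1. ∎

### 3.3. Proof of Theorem 2.

The convergence $\mu_{c,m}\to\mu_c$ follows from Theorem 1 by a diagonal argument. For the other assertions we work in the reference model, where $\mathbb E\hat\mu\to\mu_{c,m}$.

Put $S=P_p+P_f$ and $n_\epsilon=\#\{k:\sqrt{\lambda_k}\ge1-\epsilon\}$, for $0<\epsilon<1$. The non-zero eigenvalues of $S$ are the non-zero numbers among $1\pm\sqrt{\lambda_k}$. Therefore
$$\operatorname{Tr}\mathbf 1_{[2-\epsilon,2]}(S)=n_\epsilon,\qquad\operatorname{Tr}\mathbf 1_{[0,\epsilon]}(S)=N-2d+n_\epsilon.\tag{14}$$
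Lemma 3(i) and $\mathbb E\operatorname{Tr}G_i=d$ also give
$$\mathbb E\operatorname{Tr}\mathbf 1_{(0,\eta]}(H_i)\le CN/\log(1/\eta),\qquad0<\eta<1.\tag{15}$$

**The atom at $1$.** By (14), $n_\epsilon\ge2d-d'$. For the converse, note that $H_p+H_f\le\epsilon^{-1/2}S+Z$, where $Z\ge0$ has rank at most $\sqrt\epsilon\operatorname{Tr}(H_p+H_f)$. By Lemma 3(iii), $H_p+H_f$ has on average at least $d'-CN/\log(1/\epsilon)$ eigenvalues above $\sqrt\epsilon$. Since $S$ has $2d-n_\epsilon$ eigenvalues above $\epsilon$,
$$\mathbb En_\epsilon\le2d-d'+CN/\log(1/\epsilon)+2N\sqrt\epsilon.$$
Letting $N\to\infty$ and then $\epsilon\to0$ gives the value of the atom.

It remains to prove that, for each $\epsilon$,
$$\liminf_N\ \big(\mathbb En_\epsilon-(2d-d')\big)/N>0.\tag{16}$$
We will add sinusoids to the noise. Adding $\gamma L^{-1/2}e^{\mathrm i\omega t}e_j$ to every $x_t$ adds $\gamma a_{j,\omega}b_\omega^*$ to $W_i$. This shift has squared norm $\gamma^2T/L$, which is bounded *because $M$ is fixed*. So (3) applies with a constant independent of $N$. Primes will denote the shifted matrices.

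**The case $c\le1/2$.** Add one sinusoid, and drop the indices of $a$ and $b$. The vector $b+W_i^*a/\gamma$ lies in the range of $P_i'$, and $\mathbb E\|W_i^*a\|^2=1$. Hence $\mathbb E\,b^*(2I-S')b\le2/\gamma^2$. For $\gamma^2=4/\epsilon$, this gives $\mathbb E\,b^*\mathbf 1_{[2-\epsilon,2]}(S')b\ge1/2$. By (3), the same expectation for $S$ is bounded away from $0$. Then (11) and (14) give (16).

**The case $c>1/2$.** Here the eigenvalue created by one sinusoid could be absorbed by the atom at $1$. Instead, we build vectors that are almost orthogonal to the ranges of both $P_p'$ and $P_f'$. This needs two lemmas on the small eigenvalues of $G_i$. We drop the index $i$ and put $\Gamma=\mathbf 1_{(0,\eta]}(H)$.

**Lemma 4.** *Let $\theta_\eta=a^*G^{-1}\mathbf 1_{(0,\eta]}(G)a$, with $a=a_{j,\omega}$. For each $\delta>0$, $\ \lim_{\eta\to0}\limsup_N\mathbb P(\theta_\eta>\delta)=0$.*

*Proof.* Let $b=b_\omega$, $W'=W+ab^*$ and $w=(I-P')b$. Since $W'w=0$, we have $Ww=-\|w\|^2a$, so $\theta_\eta=\|\Gamma w\|^2/\|w\|^4$. By Lemma 3(ii) and (3), $1/\|w\|$ is bounded in probability.

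For $0<s<1$, let $w_s=s(H'+s)^{-1}b$. Then $w_s-w=s(H'+s)^{-1}P'b$. By (11), (15) and (3), this tends to $0$ in probability as $s\to0$, uniformly in large $N$. Next, $H'-H=W^*ab^*+ba^*W+bb^*$ and $\|w_s\|\le1$. Thus
$$(H+s)w_s=\alpha b+\beta W^*a,\qquad|\alpha|\le2+\|W^*a\|,\quad|\beta|\le1,$$
and therefore
$$\|\Gamma w_s\|\le s^{-1}\big[(2+\|W^*a\|)\|\Gamma b\|+\sqrt\eta\big].$$
For fixed $s$, (11) and (15) show that this tends to $0$ in probability as $\eta\to0$, uniformly in large $N$. ∎

For $1\le q\le d$, let $\omega_q=2\pi q/d$ and $j(q)\equiv q \pmod m$. Put $a_q=a_{j(q),\omega_q}$, $b_q=b_{\omega_q}$ and $u_k=b_{2\pi k/N}$. The $a_q$ form an orthonormal basis of $\mathbb C^d$. Keeping only the first $d$ coordinates shows that
$$\Big\|\sum_q\beta_qb_q\Big\|^2\ge\frac dN\sum_q|\beta_q|^2.\tag{17}$$
Fix an integer $K\geq 2$ and let $K'=\lfloor K/c\rfloor$. Let $\Pi_a,\Pi_b,\Pi_u$ be the projections on the spans of $(a_q)_{q\le K}$, $(b_q)_{q\le K}$ and $(u_k)_{1\le k\le K'}$.

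Let $\ell(k,q)$ be the distance from $k-qN/d$ to $N\mathbb Z$. Summing geometric series gives
$$|u_k^*b_q|^2+\mathbb E|a_q^*Wu_k|^2\le C(1+\ell(k,q))^{-2}.$$
For the second term, note that $a_q^*Wu_k$ is a combination of the $x_{j(q),t}$ with coefficients bounded by $CL^{-1/2}(1+\ell(k,q))^{-1}$. We sum over the pairs in which exactly one index belongs to its window $q\le K$ or $k\le K'$. Using (17), we obtain for $N$ large
$$\operatorname{Tr}(I-\Pi_u)\Pi_b\le C\log K,\qquad\mathbb E\|(I-\Pi_a)W\Pi_u\|_F^2\le C\log K,\tag{18}$$
with $C$ independent of $K$.

**Lemma 5.** *Let $D$ be the projection on $W^*(\ker\Pi_a)$. Then $\limsup_N\mathbb E\|\Pi_uD\|_F^2=o(K)$ as $K\to\infty$.*

*Proof.* The matrix $X=G^{-1}WD$ satisfies $W^*X=D$ and $\Pi_aX=0$. Write $X=X_1+X_2$ with $X_2=\mathbf 1_{(0,\eta]}(G)X$. Then $\|X_1\|\le\eta^{-1/2}$ and $W^*X_2=\Gamma D$. Since $\Pi_aX_1=-\Pi_aX_2$,
$$\Pi_uD=\Pi_u\Gamma D+\Pi_uW^*(I-\Pi_a)X_1-(\Pi_uW^*\Pi_a)(\Pi_aX_2).\tag{19}$$
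By (11), (15) and (18), the first two terms have mean squared Frobenius norms at most $CK/\log(1/\eta)$ and $C\eta^{-1}\log K$.

Consider the last term, and let $\tau,\delta>0$. Since $\mathbb E\|W\Pi_u\|_F^2\le K'$, its first factor is a matrix of norm at most $\tau$ plus a matrix of mean rank at most $K'/\tau^2$. In the second factor, $\|a_q^*X_2\|^2$ is bounded by a variable distributed as $\theta_\eta$. Separating the rows for which it exceeds $\delta$, this factor is a matrix of squared Frobenius norm at most $\delta K$ plus a matrix of mean rank at most $K\,\mathbb P(\theta_\eta>\delta)$.

If a contraction equals $Z_1+Z_2$, its squared Frobenius norm is at most $\|Z_1\|_F^2+\operatorname{rank}Z_2$, as one sees by restricting it to $\ker Z_2$. Applied to (19), this gives
$$\frac1K\mathbb E\|\Pi_uD\|_F^2\le C\Big[\frac1{\tau^2}+\tau^2\delta+\mathbb P(\theta_\eta>\delta)+\frac1{\log(1/\eta)}+\frac{\log K}{\eta K}\Big].$$
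Choose successively $\tau$ large, $\delta$ small, $\eta$ small using Lemma 4, and $K$ large. ∎

Now add $K$ sinusoids of amplitude $\gamma=K^2$, so that $W'=W+\gamma\sum_{q\le K}a_qb_q^*$. The maps $W'^*$ and $W^*$ agree on $\ker\Pi_a$. The range of $P'$ therefore contains that of $D$ with codimension at most $K$, and
$$\operatorname{Tr}\Pi_uP'\le K+\|\Pi_uD\|_F^2.$$
As in the previous case, $\mathbb E\|(I-P')b_q\|^2\le\gamma^{-2}$. By (17), $\mathbb E\|(I-P')\Pi_b\|\le C\sqrt K/\gamma$.

Put $w_k=(I-\Pi_b)u_k$ for $1\le k\le K'$. The matrices $(I-\Pi_b)P'(I-\Pi_b)$ and $P'-\Pi_b$ differ by at most $3\|(I-P')\Pi_b\|$ in norm. Since $\operatorname{Tr}\Pi_b=K$,
$$\sum_k\|P'w_k\|^2\le\|\Pi_uD\|_F^2+\operatorname{Tr}(I-\Pi_u)\Pi_b+3K'\|(I-P')\Pi_b\|.$$
By Lemma 5 and (18), the upper limit in $N$ of its expectation is $o(K)$, for both $i=p$ and $i=f$. On the other hand, $\sum_k\|w_k\|^2\ge K'-K$. As $\mathbf 1_{[0,\epsilon]}(S')\ge I-S'/\epsilon$,
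$$\liminf_N\ \mathbb E\sum_kw_k^*\mathbf 1_{[0,\epsilon]}(S')w_k\ge K'-K-o(K)/\epsilon.$$
Since $c<1$, we can fix $K$ so that the right-hand side is positive. By (3), the corresponding lower limit for $S$ is also positive.

By (17), each $w_k$ is a combination of $K+1$ vectors $b_\omega$ with bounded coefficients. So (11) gives $\liminf_N\frac1N\mathbb E\operatorname{Tr}\mathbf 1_{[0,\epsilon]}(S)>0$. In view of (14), this is (16), and Theorem 2 is proved. ∎

## 4. APPLICATION TO UNCORRELATEDNESS TESTING

The tests proposed in [1] compare $\hat\mu$ with $\mu_c$. Under the assumptions of Theorem 1, this centering is correct to first order whenever $M\to\infty$, for any number of lags.

If $M=m$ is fixed and $c\ne1/2$, the centering is wrong. Under the null hypothesis, the Kolmogorov–Smirnov distance from $\hat\mu$ to $\mu_c$ is at least
$$\tfrac12\,\mu_{c,m}\big((4c(1-c),1)\big)-o_P(1),$$
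and this constant is positive by Theorem 2. A test whose threshold tends to $0$ then rejects a true white noise with probability tending to $1$. The reference should be $\mu_{c,m}$, which can be approximated by simulating a Gaussian noise with the same $(M,L,N)$.

Theorem 1 also identifies alternatives that the limit cannot detect.

**Corollary 2.** *Let $y_t=\sum_{s=1}^q\Phi_sy_{t-s}+\varepsilon_t$ for $q<t\le T$, with arbitrary matrices $\Phi_s$ and arbitrary initial values. If $q/L\to0$ and $(\varepsilon_t)$ satisfies the assumptions of Theorem 1, then the measure $\hat\mu$ computed from $y$ converges to $\mu_{c,m}$ in probability.*

*Proof.* The row spaces of $Y_i$ built from $y$ and from $\varepsilon$ both contain the span of the last $L-q$ block rows built from $\varepsilon$, with codimension at most $Mq$. The two projections thus differ by rank at most $2Mq$. The two matrices $P_pP_fP_p$ differ by rank at most $6Mq$, so the two distribution functions differ by at most $6q/L$. ∎

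This is consistent with the simulations of [1], where the power against first-order autoregressions decreases as $L$ grows.

## 5. CONCLUDING REMARKS

Several questions are left open. We have no closed form for $\mu_{c,m}$ when $m$ is finite. At $c=1/2$, Theorems 1 and 2 hold, but the support of $\mu_c$ already reaches $1$, so our argument does not decide whether $\mu_{1/2,m}$ differs from $\mu_{1/2}$. Finally, calibrating the tests of Section 4 at a prescribed level requires the fluctuations of $\hat\mu$, which we have not studied.

## 6. REFERENCES

[1] D. Tieplova, P. Loubaton, L. Pastur, "On the limit distribution of the canonical correlation coefficients between the past and the future of a high-dimensional white noise", Proc. ICASSP, 2020.

[2] D. Tieplova, P. Loubaton, "On the largest singular values of certain large random matrices with application to the estimation of the minimal dimension of the state-space representations of high-dimensional time series", arXiv:2110.11627.

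[3] H. Hotelling, "Relations between two sets of variates", Biometrika, vol. 28, 1936.

[4] N.P. Jewell, P. Bloomfield, "Canonical correlations of past and future for time series: definitions and theory", Ann. Statist., vol. 11, 1983.

[5] P. Van Overschee, B. De Moor, "Subspace Identification for Linear Systems", Kluwer, 1996.

[6] K.W. Wachter, "The limiting empirical measure of multiple discriminant ratios", Ann. Statist., vol. 8, 1980.

[7] Y. Yang, G. Pan, "The convergence of the empirical distribution of canonical correlation coefficients", Electron. J. Probab., vol. 17, 2012.

[8] A. Bykhovskaya, V. Gorin, "Canonical correlation analysis: review", arXiv:2411.15625.

[9] P. Loubaton, "On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices", J. Theoret. Probab., vol. 29, 2016.

[10] D. Banerjee, A. Bose, "Bulk behaviour of some patterned block matrices", Technical Report 03/2015, Indian Statistical Institute.

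[11] W. Bryc, A. Dembo, T. Jiang, "Spectral measure of large random Hankel, Markov and Toeplitz matrices", Ann. Probab., vol. 34, 2006.

[12] C. Hammond, S.J. Miller, "Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices", J. Theoret. Probab., vol. 18, 2005.

[13] R. Basu, A. Bose, S. Ganguly, R.S. Hazra, "Limiting spectral distribution of block matrices with Toeplitz block structure", arXiv:1111.1901.

[14] U. Haagerup, S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{red}(F_2))$ is not a group", Ann. of Math., vol. 162, 2005.

[15] S. Chatterjee, "A generalization of the Lindeberg principle", Ann. Probab., vol. 34, 2006.

[16] F. Merlevède, C. Peligrad, M. Peligrad, "On the universality of spectral limit for random matrices with martingale differences entries", arXiv:1306.2048.

[17] Z. Bai, W. Zhou, "Large sample covariance matrices without independence structures in columns", Statist. Sinica, vol. 18, 2008.

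[18] P. Yaskov, "The universality principle for spectral distributions of sample covariance matrices", arXiv:1410.5190.

[19] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues", Geom. Funct. Anal., vol. 4, 1994.

[20] S. Boucheron, G. Lugosi, P. Massart, "Concentration Inequalities", Oxford University Press, 2013.
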